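# A Short Proof that Optimizing Value of Information is $\mathbf{NP^{PP}}$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who must pay for observations has to choose which ones to buy. Krause and Guestrin (2009) proved that making this choice optimally is $\mathbf{NP^{PP}}$-complete in discrete polytrees, although inference in these models is easy. We give a simpler proof of their theorem. Our reduction has one hidden variable, one rule that defines all conditional probability tables, and utilities in $\{-1,0,1\}$.

The resulting network is a Naive Bayes model, so completeness holds already for this class, where Krause and Guestrin obtained $\mathbf{PP}$-hardness. The same construction shows that optimal conditional planning is $\mathbf{PSPACE}$-complete.

## 1. Introduction

An observation is worth the improvement it brings to the decisions that follow it (Howard, 1966). Consider an inspector who must decide whether to certify a machine. The machine is either sound or has one fault from a known list. Many tests are available, but the budget covers only some of them. Which should she run? This task will be our running example.

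Krause and Guestrin (2005, 2009) studied such problems in graphical models. They gave dynamic programs for chains, and their main theorem (2009, Theorem 5) states that selecting an optimal subset of observations in a polytree is $\mathbf{NP^{PP}}$-complete. Their proof, the only one we know of, combines several devices. A hidden truth assignment feeds a chain that evaluates a random clause. A parity bit carried along the chain ensures that the whole assignment must be revealed. Two noisy indicators per existential variable turn a choice of observations into a choice of truth values. Finally, a reward paid only under certainty has to be simulated with exponentially large utilities.

We keep the random clause and let the tests output literals directly. Each clause becomes a fault, which prevents every test from reporting a literal of that clause. The inspector then rules out all faults exactly when the reported literals satisfy the formula. No hidden assignment, chain, parity bit, noisy indicator or large utility is needed.

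Our contributions are as follows:

- We give a short proof that subset selection is $\mathbf{NP^{PP}}$-complete for polytrees, and even for Naive Bayes models. It consists of Lemma 1 and the first proof in Appendix A.
- We extend the result to unit costs and to trees of maximum degree three.
- We use the same lemma to show that conditional planning is $\mathbf{PSPACE}$-complete.

## 2. Problem Statement

We are given a Bayesian network over variables $\mathcal X_j$, $j\in\mathcal V$, with finite domains and explicit tables of rational probabilities. The network is a *polytree* if its underlying undirected graph is a tree. It is a *Naive Bayes model* if one variable is the sole parent of all the others.

### 2.1 The Objective

Each variable $\mathcal X_j$ has a finite set of actions and a table of rational utilities $U_j(a,x_j)$. After observing $\mathcal X_{\mathcal A}=\mathbf x_{\mathcal A}$ for a set $\mathcal A\subseteq\mathcal V$, we take for each $j$ an action of maximum posterior expected utility. The resulting reward, multiplied by the probability of the observation, is

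$$G(\mathbf x_{\mathcal A})=\sum_{j\in\mathcal V}\max_a\sum_{x_j}P(x_j,\mathbf x_{\mathcal A})\,U_j(a,x_j).\tag{1}$$

The *decision-theoretic value of information* of $\mathcal A$ is the sum of (1) over all $\mathbf x_{\mathcal A}$.

### 2.2 Paying for Observations

Observing $\mathcal X_j$ incurs a nonnegative integer cost $\beta_j$, charged against a budget $B$, and a rational penalty $\gamma_j\ge0$, subtracted from the reward. Both extend additively to sets. Let

$$L(\mathcal A)=\sum_{\mathbf x_{\mathcal A}}G(\mathbf x_{\mathcal A})-\gamma(\mathcal A).$$

Given a rational threshold $c$, *subset selection* asks whether some $\mathcal A$ satisfies $\beta(\mathcal A)\le B$ and $L(\mathcal A)\ge c$.

A *conditional plan* $\pi$ is a decision tree in which each internal node observes a new variable and branches on its value. Each leaf corresponds to the evidence $\mathbf x_{\mathcal A}$ gathered on the way to it, and must satisfy $\beta(\mathcal A)\le B$. The value of the plan is

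$$J(\pi)=\sum_{\text{leaves }\mathbf x_{\mathcal A}}\big[G(\mathbf x_{\mathcal A})-P(\mathbf x_{\mathcal A})\,\gamma(\mathcal A)\big].$$

*Conditional planning* asks whether some plan has $J(\pi)\ge c$.

## 3. Ruling Out Faults

This section contains the one probabilistic calculation behind our reductions. Let $\mathcal T$ and $\mathcal C$ be families of nonempty subsets of a finite set of *symbols*. We call their members *tests* and *clauses*, respectively, and write $m=|\mathcal C|$. In the main theorem, the symbols will be literals.

The *inspection model* for $(\mathcal T,\mathcal C)$ is the following Naive Bayes model.

- The class variable $\mathcal Y$ is uniform on $\mathcal C\cup\{\emptyset\}$. In the running example, $\mathcal Y=\emptyset$ means that the machine is sound.
- For each test $T\in\mathcal T$, the child $\mathcal X_T$ is a uniformly random element of $T\setminus\mathcal Y$. If this set is empty, $\mathcal X_T$ takes a special *blank* value.
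- There are two actions at $\mathcal Y$. *Certify* has utility $1$ if $\mathcal Y=\emptyset$ and $-1$ otherwise. *Decline* has utility $0$. All other utilities and all penalties are zero.

An observation *hits* a clause if one of the observed symbols belongs to that clause.

**Lemma 1 (Value of an inspection).** *For every $\mathcal A\subseteq\mathcal T$ and every $\mathbf x_{\mathcal A}$,*

$$G(\mathbf x_{\mathcal A})=\begin{cases}P(\mathcal Y=\emptyset,\mathbf x_{\mathcal A}),&\text{if }\mathbf x_{\mathcal A}\text{ hits every clause;}\\0,&\text{otherwise.}\end{cases}$$

*Proof.* By (1),

$$G(\mathbf x_{\mathcal A})=\max\Big\{0,\;P(\mathcal Y=\emptyset,\mathbf x_{\mathcal A})-\sum_{C\in\mathcal C}P(\mathcal Y=C,\mathbf x_{\mathcal A})\Big\}.$$

If $\mathbf x_{\mathcal A}$ contains a blank, then $P(\mathcal Y=\emptyset,\mathbf x_{\mathcal A})=0$ and both sides of the claim vanish. Assume it contains none.

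A clause that is hit contributes zero to the sum, which settles the first case. If some clause $C$ is not hit, then $x_T\in T\setminus C$ for all $T\in\mathcal A$, so

$$P(\mathbf x_{\mathcal A}\mid\mathcal Y=C)=\prod_{T\in\mathcal A}\frac1{|T\setminus C|}\;\ge\;\prod_{T\in\mathcal A}\frac1{|T|}=P(\mathbf x_{\mathcal A}\mid\mathcal Y=\emptyset).$$

Since the prior is uniform, the maximum is then zero. □

Summing over $\mathbf x_{\mathcal A}$ gives

$$L(\mathcal A)=\frac1{m+1}\,P(\mathcal X_{\mathcal A}\text{ hits every clause}\mid\mathcal Y=\emptyset).\tag{2}$$

## 4. Limits on Efficient Optimization

We first recall the standard facts we use and then state the main theorem. All remaining proofs are in Appendix A.

### 4.1 Background from Complexity Theory

The class $\mathbf{NP^{PP}}$ consists of the problems decidable in nondeterministic polynomial time with a $\mathbf{PP}$ oracle, or equivalently with a $\#\mathbf P$ oracle. It is contained in $\mathbf{PSPACE}$. Like the original proof, ours relies on two published results.

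**EMAJSAT is $\mathbf{NP^{PP}}$-complete** (Littman, Goldsmith, & Mundhenk, 1998). An instance is a CNF formula $\phi$ on variables $v_1,\dots,v_n$ and a number $k\le n$. For an assignment $\alpha$ to $v_1,\dots,v_k$, let $N(\alpha)$ count its extensions that satisfy $\phi$. The question is whether $N(\alpha)>2^{n-k}/2$ for some $\alpha$.

**Inference in polytrees is tractable** (Pearl, 1988). Any probability $P(x_j,\mathbf x_{\mathcal A})$ can be computed exactly in polynomial time.

We allow clauses of arbitrary width. Krause and Guestrin state EMAJSAT for 3CNF formulas, but Akmal and Williams (2021, Theorems 1.2 and 1.4) later showed that this restriction lies in $\mathbf{NP}$. The slip is harmless, because the original construction also accepts wide clauses.

### 4.2 Complexity of Subset Selection

**Theorem 2 (Hardness of subset selection).** *Subset selection with decision-theoretic value of information is $\mathbf{NP^{PP}}$-complete for discrete polytrees. It remains so for Naive Bayes models with no penalties, a single decision between two actions, and utilities in $\{-1,0,1\}$.*

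The reduction offers the two tests $\{v_i\}$ and $\{\neg v_i\}$ for each existential variable, so that the inspector chooses its value. It offers the single test $\{v_i,\neg v_i\}$ for each remaining variable, so that chance chooses its value. Equation (2) then counts satisfying extensions.

## 5. Extending the Construction to Other Settings

The proof of Theorem 2 makes the class variable too expensive to observe. A small change removes the need for unequal costs.

**Corollary 3 (Hardness for unit costs).** *Subset selection is $\mathbf{NP^{PP}}$-complete for Naive Bayes models in which every variable, including the class variable, has cost one and no penalty.*

The high degree of the class variable is also inessential. The next statement recovers the hardness of scheduling two dependent chains (Krause & Guestrin, 2009, Corollary 7).

**Corollary 4 (Hardness for bounded degree).** *Subset selection is $\mathbf{NP^{PP}}$-complete for directed trees of maximum degree three. In particular, this holds for selecting emission variables in a nonstationary Hidden Markov Model.*

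Conditional plans need a separate argument. Krause and Guestrin (2009, Corollary 6) infer their $\mathbf{NP^{PP}}$-hardness from the subset reduction by treating the order of observations as immaterial. However, a plan can read the random variables before choosing the existential ones. For the formula $v_1\leftrightarrow v_2$ with $k=1$, doing so earns twice as much as the best subset, in their network as well as in ours. Additional clauses can enforce an order, and this yields their claim in a stronger form.

**Theorem 5 (Hardness of conditional planning).** *Conditional planning is $\mathbf{PSPACE}$-complete for Naive Bayes models and for discrete polytrees.*

## 6. Related Work

We describe here where the ingredients of our proofs come from.

### 6.1 Hardness in Graphical Models

The closest work is that of Krause and Guestrin (2005, 2009). The polytree statement of Theorem 2 is theirs, as are the use of EMAJSAT and the guess-and-count argument for membership. Their proof that evaluating value of information is $\#\mathbf P$-hard (2009, Theorem 3) already uses a class variable that ranges over clauses and auxiliary values, with an action that is worthwhile only under certainty. It gives $\mathbf{PP}$-hardness of subset selection for Naive Bayes models (their Corollary 4). A random clause selector appears earlier in the proof by Park and Darwiche (2004) that MAP is hard in polytrees.

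Our addition is the rule that a test reports a uniform element of $T\setminus\mathcal Y$. It handles chosen and random truth values together, and it makes unit utilities sufficient.

### 6.2 Mixtures and Covering Problems

Feng, Fu, Yang, and Zhang (2026) prove that computing the total variation distance between mixtures of subcubes is $\#\mathbf P$-hard, using one subcube per clause. Lemma 1 is a calculation of a similar kind, but their problem involves no selection of observations. Forcing one literal per variable through a tight budget is a classical device, used in the reduction from 3SAT to Vertex Cover (Garey & Johnson, 1979).

### 6.3 Adaptive Testing

Lemma 1 turns value of information into a covering problem with random items, a setting studied by Goemans and Vondrák (2006). $\mathbf{PSPACE}$-hardness is known for related adaptive problems, including stochastic packing (Dean, Goemans, & Vondrák, 2005) and testing against an explicit list of possible implementations (Rodríguez, Rubio, & Rubio, 2023). Theorem 5 is a counterpart of these results for value of information.

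## 7. Conclusions

When faults are clauses and test results are literals, ruling out every fault is the same as satisfying a formula. This correspondence gives a short proof that optimizing value of information is $\mathbf{NP^{PP}}$-complete in polytrees, and shows that the full difficulty is present in Naive Bayes models. As in the original reduction, the domain of the clause selector grows with the formula. Our argument does not address class variables with a bounded number of values.

## Appendix A

**Proof of Theorem 2.** *Hardness.* Let $(\phi,k)$ be an instance of EMAJSAT on $v_1,\dots,v_n$, and regard each clause as a set of literals. We may assume that no clause is empty, since an empty clause can be replaced by $\{v_1\}$ and $\{\neg v_1\}$. Let $\mathcal C$ consist of the clauses of $\phi$ and the tautologies $D_i=\{v_i,\neg v_i\}$ for $1\le i\le n$. Let $\mathcal T$ consist of

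$$\{v_i\}\text{ and }\{\neg v_i\}\quad\text{for }i\le k,\qquad\qquad\{v_i,\neg v_i\}\quad\text{for }i>k.$$

Build the inspection model for $(\mathcal T,\mathcal C)$. Give each test cost $1$, give $\mathcal Y$ cost $n+1$, and set

$$B=n,\qquad c=\frac{\lfloor 2^{n-k}/2\rfloor+1}{(m+1)\,2^{n-k}}.$$

This takes polynomial time.

A set $\mathcal A$ within budget consists of at most $n$ tests. If it has no test for some $v_i$, then $D_i$ is never hit, and $L(\mathcal A)=0<c$ by (2). Otherwise it has exactly one test for each variable. Such sets correspond bijectively to assignments $\alpha$ to $v_1,\dots,v_k$, where the chosen singletons name the true literals.

Given $\mathcal Y=\emptyset$, the literals observed by such a set form a uniformly random extension of $\alpha$. They hit every clause exactly when this extension satisfies $\phi$. By (2),

$$L(\mathcal A)=\frac{N(\alpha)}{(m+1)\,2^{n-k}}.$$

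Hence the threshold $c$ can be reached if and only if $N(\alpha)>2^{n-k}/2$ for some $\alpha$.

*Membership.* Consider any polytree instance. Adding a constant to a utility table adds the same constant to $L$, so after adjusting $c$ we may assume that all utilities are nonnegative. Let $K$ be the product of the denominators of all probability and utility entries.

By (1) and polytree inference, $K\,G(\mathbf x_{\mathcal A})$ is a nonnegative integer computable in polynomial time. The sum $K\sum_{\mathbf x_{\mathcal A}}G(\mathbf x_{\mathcal A})$ counts the pairs $(\mathbf x_{\mathcal A},r)$ with $r$ an integer and $1\le r\le K\,G(\mathbf x_{\mathcal A})$. It is therefore a $\#\mathbf P$ function of the instance and $\mathcal A$. A nondeterministic machine guesses $\mathcal A$, obtains this sum from its oracle, and checks that $\beta(\mathcal A)\le B$ and $L(\mathcal A)\ge c$. □

**Proof of Corollary 3.** Take the instance constructed above and lower the cost of $\mathcal Y$ to $1$. Append an independent fair bit to each test variable. Give that variable the decision of guessing its bit, with utility $1$ for a correct guess and $-1$ otherwise. This decision contributes $1$ if the test is observed and $0$ if it is not.

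The bits do not affect the expected reward at $\mathcal Y$, which is always at most $P(\mathcal Y=\emptyset)<1$. Thus a set with fewer than $n$ tests has value less than $n$. Every other set within budget consists of exactly $n$ tests, and its value is its old value plus $n$. The threshold $n+c$ therefore gives an equivalent instance. Membership follows from Theorem 2. □

**Proof of Corollary 4.** List the tests from the proof of Theorem 2 as $T_1,\dots,T_q$. Replace $\mathcal Y$ by a chain $\mathcal Y_1\to\dots\to\mathcal Y_q$ of identical copies, each of cost $n+1$. Make $\mathcal X_{T_s}$ a child of $\mathcal Y_s$, and attach the decision to $\mathcal Y_q$. The result is a nonstationary Hidden Markov Model of maximum degree three, with the same affordable sets and the same values as before. The only decision is taken at the last time step, so it does not matter whether decisions may use future observations. Membership follows from Theorem 2. □

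**Proof of Theorem 5.** *Hardness.* It is $\mathbf{PSPACE}$-complete to decide the truth of a formula $\exists e_1\forall u_1\cdots\exists e_n\forall u_n\,\psi$ with $\psi$ in CNF (Stockmeyer & Meyer, 1973). As before, assume that no clause is empty. Introduce variables $w_1,\dots,w_n$, and let $\psi'$ be $\psi$ together with clauses expressing $w_i=u_{i-1}$ for $2\le i\le n$. Call $(w_i,e_i,u_i)$ *block* $i$.

The symbols are the $8n$ assignments to single blocks. For each $i$ and each choice of values for $w_i$ and $e_i$, there is a test consisting of the two symbols of block $i$ with those values. For each clause of $\psi'$, put into $\mathcal C$ the set of symbols that make one of its literals true. For each block, also put into $\mathcal C$ the set of its eight symbols. Build the inspection model, give each test cost $1$ and $\mathcal Y$ cost $n+1$, and set $B=n$ and $c=1/(m+1)$.

Call a root-to-leaf path of a plan a *run* if it contains no blank. The runs are exactly the paths of positive probability given $\mathcal Y=\emptyset$. Summing Lemma 1 over the leaves shows that $J(\pi)\ge c$ if and only if every run hits every member of $\mathcal C$.

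Suppose the quantified formula is true. Test the blocks in order, choosing $w_1=0$, $w_i=u_{i-1}$ for $i\ge2$, and $e_i$ according to a winning strategy. Stop if a blank appears. Every run of this plan hits every member of $\mathcal C$.

Conversely, suppose every run of $\pi$ hits every member of $\mathcal C$. The budget then forces each run to test each block exactly once, so each run defines an assignment, and this assignment satisfies $\psi'$. Suppose some run tests block $i$ before block $i-1$. When block $i-1$ is tested, $w_i$ is already fixed, and one of the two nonblank results has $u_{i-1}\ne w_i$. Continuing from that result along nonblank branches gives a run that violates $\psi'$, a contradiction.

Every run therefore tests the blocks in the order $1,\dots,n$. The plan thus chooses each $e_i$ as a function of $u_1,\dots,u_{i-1}$, and satisfies $\psi$ for all values of $u_1,\dots,u_n$. Hence the quantified formula is true.

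*Membership.* Let $W(\mathbf x_{\mathcal A})$ be the largest contribution to $J$ of a subtree rooted at the evidence $\mathbf x_{\mathcal A}$. Then

$$W(\mathbf x_{\mathcal A})=\max\Big\{G(\mathbf x_{\mathcal A})-P(\mathbf x_{\mathcal A})\gamma(\mathcal A),\;\max_{j\notin\mathcal A:\ \beta(\mathcal A)+\beta_j\le B}\ \sum_{x_j}W(\mathbf x_{\mathcal A},x_j)\Big\},$$

where an empty maximum is $-\infty$. The recursion has depth at most $|\mathcal V|$, and in a polytree its first term is computable in polynomial time. All values have polynomial length when written over the product of the input denominators. Depth-first evaluation from the empty evidence therefore computes the optimal value in polynomial space. □
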